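# Acceleration of Prediction-Correction Methods by Predetermined Stepsizes for Smooth Monotone Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the extragradient prediction-correction method can gain from the choice of its two stepsizes. The problem is unconstrained, and the mapping is monotone and Lipschitz continuous, with a Jacobian that is Hölder continuous of order $\nu\in(0,1]$. For every $p<(1+\nu)/(2+\nu)$ and every sufficiently large $N$, we construct positive stepsizes, fixed in advance and of bounded ratio, for which the $N$th iterate has residual $O(N^{-p})$, uniformly in the dimension. No anchoring, momentum, or averaging is used. We also prove that predetermined positive stepsizes of bounded ratio cannot give an exponent above $(1+\nu)/(2+\nu)$. For Lipschitz Jacobians, the critical exponent is therefore $2/3$, while constant stepsizes give $1/2$.

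**Key Words.** Monotone equations, extragradient method, prediction-correction methods, long stepsizes, lower bounds.

## 1. Introduction

Let $F$ be a monotone mapping from $R^n$ into itself. We consider the variational inequality over the whole space, that is, the problem of finding $u^*$ with $F(u^*)=0$. It includes unconstrained convex-concave saddle-point problems. The prediction-correction method for this problem is

$$\text{(PC)}\qquad \bar u^k=u^k-\beta_kF(u^k),\qquad u^{k+1}=u^k-\alpha_kF(\bar u^k).\tag{1}$$

The choice $\alpha_k=\beta_k$ is the extragradient method of Korpelevich (Ref. 1). He and Liao (Ref. 2) proposed to separate $\alpha_k$ from $\beta_k$ and to let $\beta_k$ increase, which more than halved the work in their experiments. We ask whether these two freedoms can change the order of convergence on nonlinear problems, and by how much.

With constant stepsizes, the worst-case residual $\|F(u^N)\|$ has order $N^{-1/2}$ (Refs. 3–5), even for affine $F$. The optimal order $N^{-1}$ is reached by adding an anchoring term to (1) (Ref. 6). In convex minimization, long steps alone accelerate the gradient method (Refs. 7–8). Shugart and Altschuler (Ref. 9) used negative steps to make gradient descent-ascent converge.

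The closest work is that of Wu, Zheng, Cai, and Luo (Ref. 10). For biaffine saddle-point problems, they showed that power-law stepsizes give (1) every exponent below $2/3$ when $\alpha_k=\beta_k$, and every exponent below $1$ when the two stepsizes differ. To our knowledge, no exponent above $1/2$ has been established for (1) on general smooth monotone nonlinear equations.

Fix $L,H,D>0$ and $\nu\in(0,1]$. Let $\mathcal F$ be the class of pairs $(F,u^0)$, in all dimensions, such that $F$ is monotone and differentiable, $F$ has a zero $u^*$, and

$$\|F'(u)\|\le L,\qquad \|F'(u)-F'(v)\|\le H\|u-v\|^\nu,\qquad \|u^0-u^*\|\le D\tag{2}$$

for all $u,v$. Put

$$p_\nu=(1+\nu)/(2+\nu).$$

We prove the following statements for all sufficiently large $N$.

(i) For each $p<p_\nu$, there are positive stepsizes, depending only on $N,L,\nu,p$, such that $\|F(u^N)\|\le LD\,N^{-p}$ on $\mathcal F$. The ratios $\alpha_k/\beta_k$ lie in $[\gamma,1]$, with $\gamma>0$ independent of $N$ (Theorem 5.1 and Corollary 5.1).

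(ii) For all predetermined positive stepsizes with ratios in a fixed interval $[1/Q,Q]$, some member of $\mathcal F$ has $\|F(u^N)\|\ge cLD\,N^{-p_\nu}/\log N$ (Theorem 6.1).

The value $p_1=2/3$ has a different origin from the $2/3$ of Ref. 10. It is imposed by the nonlinearity, and it holds when the two stepsizes differ.

The power-law distribution and the fixed stepsize ratio are taken from Ref. 10. Dyadic orderings of steps appear in Refs. 7 and 11. Lemma 2.3 is in the spirit of the suffix averaging of Ref. 12. Convex functions that penalize long steps are used for the gradient method in Refs. 13–14. The new ingredients are a stability estimate for long steps on nonlinear problems, the passage from that estimate to the last iterate, and the matching counterexample.

Section 2 collects the tools. Sections 3 and 4 study a periodic stepsize sequence on linear and nonlinear problems, respectively. Section 5 gives the method and its rate, Section 6 gives the lower bound, and Section 7 concludes.

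Throughout the proofs, we scale the variables so that $L=D=1$; this replaces $H$ by $HD^\nu/L$. We write $\Lambda=\log_2N$. The positive constants $c,C$ never depend on $N$, on the dimension, or on the member of $\mathcal F$.

## 2. Preliminaries

We begin with the standard estimates for one step.

**Lemma 2.1.** Let $0<\alpha\le\beta$, and let one step of (1) map $u,v$ to $u_+,v_+$. With $e=F(u)-F(v)$ and $\bar e=F(\bar u)-F(\bar v)$, we have

$$\|u_+-v_+\|^2\le\|u-v\|^2-\alpha\beta\|e\|^2+\alpha\beta\|\bar e-e\|^2.\tag{3}$$

If $\alpha_k=\beta_k=1/2$ for all $k$, then $\|u^k-u^*\|\le1$ and $\|F(u^k)\|^2\le16/(3k)$.

**Proof.** Monotonicity gives $\bar e^T(u-v)\ge\beta\bar e^Te$. Expanding $\|u-v-\alpha\bar e\|^2$ and using $\alpha^2\le\alpha\beta$, we get (3).

Now let $\alpha=\beta=1/2$, and let $f,\bar f,f_+$ be the values of $F$ at $u,\bar u,u_+$. By (3) with $v=u^*$, the squared distance to $u^*$ falls by at least $(3/16)\|f\|^2$. Monotonicity gives $(f_+-f)^T\bar f\le0$, and hence

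$$\|f_+\|^2-\|f\|^2\le\|f_+-\bar f\|^2-\|f-\bar f\|^2\le0.$$

Summation completes the proof. □

Let $Z=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ |z|\le1\}$. The numerical range of every Jacobian $F'(u)$ lies in $Z$. Thus, the theorem of Crouzeix and Palencia gives the next lemma.

**Lemma 2.2.** See Ref. 15. If $J=F'(u)$ and $\pi$ is a polynomial, then $\|\pi(J)\|\le(1+\sqrt2)\max_Z|\pi|$.

The residual of our method need not decrease. The following lemma will replace that property.

**Lemma 2.3.** Let $s,\xi\in(0,1]$, let $y_0,\dots,y_m\in R^n$, and put $d_k=y_k-y_{k+1}$. Suppose that, for $0\le k,l<m$, we have $\|d_k\|\le E$ and

$$\|y_{k+1}-y_{l+1}\|^2\le\|y_k-y_l\|^2-s\|d_k-d_l\|^2+s\xi^2E^2.\tag{4}$$

Then

$$\|d_{m-1}\|^2\le\min\Big\{\|d_0\|^2,\ \frac2m\sum_{k<m}\|d_k\|^2\Big\}+16(1+\log_2m)\sqrt\xi\,E^2.\tag{5}$$

**Proof.** For an integer interval $I\subset[0,m)$, let $R(I)$ be the mean of $\|d_k\|^2$ over $I$. Let $I$ have $W$ elements, and let $I'\subset[0,m)$ be a translate of $I$ to the right by at most $W$. We claim that

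$$R(I')\le R(I)+16\sqrt\xi\,E^2.\tag{6}$$

Put $r=\max\{1,\lfloor\sqrt{s\xi W}\rfloor\}$. Define $a_k=(y_k-y_{k+r})/r$ on the first $W-r+1$ indices of $I$, and $a_k=0$ on the others. For $0\le l<r$, summing (4) for the pairs $(k,k+l)$ over those first indices gives

$$\sum\|d_k-d_{k+l}\|^2\le l^2E^2/s+W\xi^2E^2\le2\xi WE^2.$$

On those indices, $a_k$ is the mean of $d_k,\dots,d_{k+r-1}$. Only $r-1\le\xi W$ indices remain. Hence the root mean square of $d_k-a_k$ on $I$ is at most $3\sqrt\xi E$. The same construction applies to $I'$.

By (4), translation from $I$ to $I'$ increases each $\|a_k\|^2$ by at most $Ws\xi^2E^2/r^2\le4\xi E^2$. Thus $\sqrt{R(I')}\le\sqrt{R(I)}+8\sqrt\xi E$, which implies (6).

Let $2^j\le m<2^{j+1}$. Applying (6) to adjacent intervals of lengths $1,2,\dots,2^{j-1}$, we obtain

$$\|d_{m-1}\|^2\le R([m-2^j,m))+8j\sqrt\xi E^2,\qquad R([0,2^j))\le\|d_0\|^2+8j\sqrt\xi E^2.$$

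The first inequality gives the second bound in (5). Joining the two inequalities by (6) gives the first bound. □

## 3. Power-Law Stepsizes (Linear Analysis)

In Sections 3–5, we fix

$$0<\gamma\le1,\qquad \psi=\arccos(\sqrt\gamma/2),\qquad 1/2<\sigma<2\psi/\pi,\tag{7}$$

and we put $\kappa=1/\sigma\in(1,2)$ and $\rho=2\sigma-1\in(0,\sigma)$. Every $\sigma\in(1/2,1)$ is admissible when $\gamma$ is small enough.

Let $T\ge2$ be a power of two, let $M$ be a positive integer, and let $h\in(0,1]$. If $T$ does not divide $i\ge1$, write $i=2^j(2k+1)$ and $r=k\bmod M$, and set

$$\ell(i)=2^j,\qquad b_i=h\,x_{jr}^{-\sigma},\qquad x_{jr}=2^{-j}(1+r/M).\tag{8}$$

If $T$ divides $i$, set $\ell(i)=1$ and $b_i=h$. Step $i$ uses $\beta=b_i$ and $\alpha=\gamma b_i$. The sequence has period $MT$, and we call $MT$ successive steps, beginning with $b_1$, a *cycle*. Three facts follow from the definition:

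- $h\ell(i)^\sigma/2\le b_i\le h\ell(i)^\sigma$.
- $\ell(p\pm t)=\ell(t)$ whenever $0<t<\ell(p)$.
- An interval $[i,k]$ contains at most one index $p$ with $\ell(p)>k-i$.

For $F(u)=Ju$, step $i$ multiplies the iterate by $q(b_iJ)$, where $q(\zeta)=1-\gamma\zeta+\gamma\zeta^2$. Denote

$$\Pi_{i,k}(z)=\prod_{i<l<k}q(b_lz).$$

**Lemma 3.1.** There exist $M,h,c,C$, depending only on $\gamma$ and $\sigma$, with the following property. Let $0\le i<k$, $t=k-i$, $z\in Z$, and $X=\min\{t,T\}^\sigma|z|$. Then

$$|\Pi_{i,k}(z)|\le C(1+b_p|z|)^2\exp\big(-c\max\{1,t/T\}\min\{X^\kappa,X^2\}\big).\tag{9}$$

Here $p$ is the index in $(i,k)$ with $\ell(p)>t$. Its factor is omitted if there is no such index.

**Proof.** For real $s$, we have $|q(\mathrm is)|=|1+e^{2\mathrm i\psi}\gamma s^2|$. The classical formula

$$\int_0^\infty\log(1+wt)\,t^{-1-\lambda}dt=\frac{\pi w^\lambda}{\lambda\sin\pi\lambda},\qquad 0<\lambda<1,\quad|\arg w|<\pi,$$

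with $\lambda=\kappa/2$, gives

$$\int_0^\infty\log|q(\mathrm iy^{-\sigma})|\,dy=\frac{\pi\gamma^{\kappa/2}\cos\kappa\psi}{\sin(\pi\kappa/2)}<0.\tag{10}$$

The sign follows from (7). The integrand changes sign once, from positive to negative. Hence its integral over $[y_0,\infty)$ is negative for every $y_0\ge0$.

Let $g=\max\{\log|q|,-A_0\}$, with $A_0>0$ so large that the truncation is inactive on the imaginary axis. Put $g_1(\zeta)=g(\zeta)+\gamma\operatorname{Re}\zeta$. These functions are continuous, and

$$|g(\zeta)|\le C|\zeta|,\qquad |g_1(\zeta)|\le C\min\{|\zeta|,|\zeta|^2\}.\tag{11}$$

Since $\log q(\zeta)=-\gamma\zeta+(\gamma-\gamma^2/2)\zeta^2+O(|\zeta|^3)$, there is $Y\ge1$ such that

$$g(\zeta)\le-c|\zeta|^2\qquad\text{for }\operatorname{Re}\zeta\ge0,\ |\zeta|\le Y^{-\sigma}.\tag{12}$$

We require $h\le Y^{-\sigma}$.

We first show that

$$\bar g(z):=\sum_{2^j<T}\sum_{r<M}\frac{g(hx_{jr}^{-\sigma}z)}{2^{j+1}M}\le-c\min\{|z|^\kappa,T^\rho|z|^2\}.\tag{13}$$

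Write $hz=\varrho e^{\mathrm i\theta}\ne0$ and $y_0=2/(T\varrho^\kappa)$. If $y_0\ge Y$, then (12) applies to all terms, and those with $2^j=T/2$ give (13).

Suppose that $y_0<Y$. The $x_{jr}$ are the left endpoints of a partition of $[2/T,2]$ with widths $2^{-j}/M$. The substitution $x=\varrho^\kappa y$ gives

$$2\bar g(z)\le-(\gamma/2)\varrho\cos\theta+\varrho^\kappa\Sigma,$$

where $\Sigma$ is a Riemann sum of $g_1(e^{\mathrm i\theta}y^{-\sigma})$ on $[y_0,2\varrho^{-\kappa}]$ with relative mesh at most $1/M$. By (11), the integrand is dominated by the integrable function $C\min\{y^{-\sigma},y^{-2\sigma}\}$. Therefore, as $M\to\infty$ and $h\to0$, the sum $\Sigma$ approaches

$$I(\theta,y_0)=\int_{y_0}^\infty g_1(e^{\mathrm i\theta}y^{-\sigma})\,dy$$

uniformly on $[-\pi/2,\pi/2]\times[0,Y]$. The function $I$ is continuous, and it is negative for $\theta=\pm\pi/2$. Thus, for large $M$ and small $h$, we have $\Sigma\le-c$ in a fixed neighborhood of these two angles. Elsewhere, $\cos\theta\ge c$ and $\Sigma\le C$, and the linear term dominates for small $h$ because $\kappa>1$. This proves (13).

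The indices of type $(j,r)$ form one residue class modulo $2^{j+1}M$. Their number in $(i,k)$ differs from $t/(2^{j+1}M)$ by at most 2. By (11), these discrepancies, summed over the levels $2^j\le t$, contribute at most $CX$. The levels $t<2^j<T$ contribute at most $CX$ in absolute value to $t\bar g(z)$. Multiples of $T$ give factors of modulus at most one. Hence

$$\log|\Pi_{i,k}(z)|\le t\bar g(z)+CX+2\log(1+b_p|z|).$$

By (13), $t\bar g(z)\le-c\max\{1,t/T\}\min\{X^\kappa,X^2\}$. Half of this term absorbs $CX$ up to a constant, and (9) follows. □

From now on, $M$ and $h$ are fixed as in Lemma 3.1, and $T\le N$. Define

$$\Phi(i,k)=\max_{z\in Z}(1+b_i|z|)(1+b_k|z|)|\Pi_{i,k}(z)|.$$

By (9), $\Phi(i,k)\le C$ unless some $p\in[i,k]$ has $\ell(p)>2(k-i)$. In that case,

$$\Phi(i,k)\le\begin{cases}C[\ell(p)/(k-i)]^{\sigma},&p\in\{i,k\},\\ C[\ell(p)/(k-i)]^{2\sigma},&i<p<k.\end{cases}\tag{14}$$

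Since $\ell(l)\le\min\{k,T\}$ for $1\le l\le k$, we also have

$$(1+b_k|z|)|\Pi_{0,k}(z)|\le C\qquad\text{on }Z.\tag{15}$$

## 4. Stability under Nonlinear Perturbations

The bound (14) allows an error made just before a long step to be magnified by $T^{2\sigma}$. A uniform estimate based on this factor would lose the exponent that we seek. We therefore use weights which allow the residual to be large shortly after a long step.

Call $p$ a *parent* of $k$ if $0<k-p<\ell(p)$. Let $w_k$ be the maximum of 1 and the numbers $[\ell(p)/(k-p)]^\rho$ over the parents $p$ of $k$.

An index has at most $\Lambda$ parents. If $p$ is a parent of $k$, then $[p,k]$ contains no multiple of $T$. Thus $w_k$ has period $T$, and $w_k=1$ for $k\equiv1\pmod T$. Also $\ell(k)=\ell(k-p)\le k-p$, so that

$$\ell(k)w_k\le T.\tag{16}$$

**Lemma 4.1.** Over one cycle,

$$\sum b_iw_i\le C\Lambda T,\qquad \sum b_i^2w_i^2\le CT^{2\sigma}.\tag{17}$$

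If $S$ is a positive multiple of $MT$ and $k\le S$, then

$$\sum_{1\le i<k}b_iw_i\Phi(i,k)\le C\Lambda^2S\,w_k.\tag{18}$$

**Proof.** At most $m2^{-j}$ indices $t\le m$ have $\ell(t)=2^j$. Hence

$$\sum_{t\le m}\ell(t)^\sigma\le Cm,\qquad\sum_{t\le m}\ell(t)\le C\Lambda m,\qquad\sum_{t\le m}\ell(t)^{2\sigma}\le Cm^{2\sigma}.\tag{19}$$

Splitting the range of $t$ dyadically and using $\rho<\sigma<1$, we get for every $p$

$$\sum_{0<t<\ell(p)}b_{p+t}\Big[\frac{\ell(p)}t\Big]^\rho\le C\ell(p),\qquad \sum_{0<t<\ell(p)}b_{p+t}^2\Big[\frac{\ell(p)}t\Big]^{2\rho}\le C\ell(p)^{2\sigma}.\tag{20}$$

Summing over $p$ and using (19) proves (17).

Next, we show that

$$\sum_{p-t\le i<p}b_iw_i\le C\Lambda t\,w_p,\qquad 1\le t\le\ell(p)/2.\tag{21}$$

Here $\sum b_i\le Ct$, since $\ell(i)=\ell(p-i)$. A parent $p'\le p-2t$ of $i$ satisfies $i-p'\ge(p-p')/2$, and so gives a weight of at most $2w_p$. The other parents satisfy $0<p-p'<2t$ and $\ell(p')=\ell(p-p')$. By (19)–(20), their total contribution is at most $C\Lambda t$. This proves (21).

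By (17), the terms of (18) not covered by (14) sum to at most $C\Lambda S$. The others are of three kinds.

(a) If $p=k$, then (21) and a dyadic splitting bound their sum by

$$C\Lambda w_k\sum_{2^j\le\ell(k)}2^j[\ell(k)/2^j]^\sigma\le C\Lambda Tw_k.$$

(b) If $p=i$, then $p$ is a parent of $k$. By (16), the term is at most

$$Cw_p\ell(p)^{2\sigma}(k-p)^{-\sigma}\le Cw_p\ell(p)[\ell(p)/(k-p)]^\rho\le CTw_k.$$

(c) If $i<p<k$, then $p$ is a parent of $k$ and $p-i<\ell(p)/2$. For fixed $p$, (21) bounds the sum over $i$ by

$$C\Lambda w_p\ell(p)^{2\sigma}\sum_{j\ge0}\frac{2^j}{(k-p+2^j)^{2\sigma}}\le C\Lambda w_p\ell(p)[\ell(p)/(k-p)]^\rho\le C\Lambda Tw_k.$$

There are at most $\Lambda$ parents, and (18) follows. □

Now, put

$$P=\lceil\Lambda^{10}T^{2-2\sigma}\rceil,\qquad S=(P+1)MT.$$

Apply the steps (8) from a point $x_0$. Let $x_k$ be the iterate after $k$ cycles, and let $g_k=F(x_k)$. Let $f_i$ and $\bar f_i$ be the values of $F$ at the starting point and at the predictor of step $i$. Thus $g_k=f_{kMT+1}$. The next lemma shows that, after $P$ cycles, $F$ varies little over a whole cycle in the weighted sense.

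**Lemma 4.2.** Let $N$ be large, let $\|g_0\|\le E$, and suppose that

$$H(\Lambda^2SE)^\nu S\le\Lambda^{-7}.\tag{22}$$

Then, with constants $C_0\ge1$ and $C$ depending only on $\gamma$ and $\sigma$,

$$\|f_i\|+\|\bar f_i\|\le C_0w_i\|g_0\|,\qquad 1\le i\le S,\tag{23}$$

$$\|f_i-g_P\|+\|\bar f_i-g_P\|\le C\Lambda^{-5}w_i\|g_0\|,\qquad PMT<i\le S.\tag{24}$$

**Proof.** Write $F(u)=g_0+J(u-x_0)+R(u)$, where $J=F'(x_0)$. On the ball of radius $\Lambda^2SE$ about $x_0$, the remainder $R$ has Lipschitz constant $\eta=H(\Lambda^2SE)^\nu$. For the moment, compose $R$ with the projection on this ball, so that it is $\eta$-Lipschitz everywhere. Then

$$\bar f_i=(I-b_iJ)f_i+\bar r_i,\qquad f_{i+1}=q(b_iJ)f_i-\gamma b_iJ\bar r_i+r_i,$$

where $\|\bar r_i\|\le\eta b_i\|f_i\|$ and $\|r_i\|\le\eta b_i\|\bar f_i\|$.

Let $f_k^0=\Pi_{0,k}(J)g_0$ and $\bar f_k^0=(I-b_kJ)f_k^0$. We have

$$f_k-f_k^0=\sum_{1\le i<k}\Pi_{i,k}(J)(r_i-\gamma b_iJ\bar r_i).$$

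Put $V=\max_{i\le S}(\|f_i\|+\|\bar f_i\|)/w_i$. By Lemma 2.2, (18), and (22),

$$\|f_k-f_k^0\|+\|\bar f_k-\bar f_k^0\|\le C\eta V\Big(b_kw_k+\sum_{i<k}b_iw_i\Phi(i,k)\Big)\le C\Lambda^{-5}Vw_k.\tag{25}$$

Together with (15), this gives $V\le C\|g_0\|+C\Lambda^{-5}V$, and (23) follows. By (17) and (23), all iterates and predictors lie within $C\Lambda SE\le\Lambda^2SE$ of $x_0$. So the modification of $R$ has no effect on them.

To prove (24), note that

$$\Pi_{0,k}(z)-1=-\gamma z\sum_{1\le l<k}b_l(1-b_lz)\Pi_{0,l}(z).$$

By (15) and (19), for $k\le MT$, both $\Pi_{0,k}(z)$ and $(1-b_kz)\Pi_{0,k}(z)$ differ from 1 by at most $CT|z|$ on $Z$. With $X=T^\sigma|z|$, Lemma 3.1 gives

$$T|z|\,|\Pi_{0,PMT+1}(z)|\le CT^{1-\sigma}Xe^{-cP\min\{X^\kappa,X^2\}}\le CT^{1-\sigma}P^{-1/2}\le C\Lambda^{-5}.$$

By periodicity and Lemma 2.2, the vectors $f_i^0,\bar f_i^0$ of the last cycle are within $C\Lambda^{-5}\|g_0\|$ of $f^0_{PMT+1}$. Now (25) yields (24). □

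## 5. Accelerated Prediction-Correction Method

We first determine what $K$ successive cycles achieve. Denote

$$A=\gamma\sum_{i\le MT}b_i,\qquad B=\gamma\sum_{i\le MT}b_i^2.$$

By (8) and (19), $A$ has exact order $T$ and $B$ has exact order $T^{2\sigma}$.

**Lemma 5.1.** Let $N$ be large, and let $\Lambda P\le K\le N$. Suppose that $\|g_0\|\le\varepsilon$, that $\|x_0-u^*\|^2\le2$, and that (22) holds with $E=2C_0^2\varepsilon$. Then

$$\|g_K\|\le\frac{C}{\sqrt{BK}}+\frac\varepsilon2,\qquad \|x_K-u^*\|^2\le\|x_0-u^*\|^2+CPB\varepsilon^2.\tag{26}$$

**Proof.** First, we prove that $\|g_k\|\le E$ for all $k\le K$. For $k\le P$, (23) gives $\|g_k\|\le C_0\varepsilon$. Suppose that the bound $E$ holds up to $k_0$, where $P\le k_0<K$.

For $P\le k\le k_0$, apply Lemma 4.2 from $x_{k-P}$. In the cycle that starts at $x_k$, it gives

$$\|f_i-g_k\|+\|\bar f_i-g_k\|\le C\Lambda^{-5}w_i\|g_{k-P}\|.\tag{27}$$

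Put $d_k=(x_k-x_{k+1})/A$. By (17) and (27),

$$\|d_k-g_k\|\le C\Lambda^{-4}E.\tag{28}$$

All cycles use the same stepsizes. So we may sum (3) along the cycles that start at $x_k$ and $x_l$, for $P\le k,l\le k_0$. Using (17), (27), and (28), we get

$$\|x_{k+1}-x_{l+1}\|^2\le\|x_k-x_l\|^2-(B/4)\|d_k-d_l\|^2+CB\Lambda^{-8}E^2.$$

Thus Lemma 2.3 applies to $x_P/A,\dots,x_{k_0+1}/A$, with $s=\gamma B/(4A^2)\le1$, with $\xi=C\Lambda^{-4}$, and with $2E$ in place of $E$. In view of (28), it gives

$$\|g_{k_0}\|^2\le\min\Big\{\|g_P\|^2,\ \frac2{k_0-P+1}\sum_{k=P}^{k_0}\|g_k\|^2\Big\}+\frac{CE^2}\Lambda.\tag{29}$$

Applying (23) from $x_{k_0}$, we find

$$\|g_{k_0+1}\|\le C_0\|g_{k_0}\|\le C_0^2\varepsilon+CE/\sqrt\Lambda\le E.$$

This completes the induction.

Next, we use (3) with $v=u^*$. By (17) and (23), each of the first $P$ cycles increases the squared distance to $u^*$ by at most $CB\varepsilon^2$. By (27), for $k\ge P$, the cycle that starts at $x_k$ reduces it by at least

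$$(B/2)\|g_k\|^2-CB\Lambda^{-10}\|g_{k-P}\|^2.$$

Summation yields

$$\|x_K-u^*\|^2+\frac B4\sum_{k=P}^{K-1}\|g_k\|^2\le\|x_0-u^*\|^2+CPB\varepsilon^2.\tag{30}$$

This contains the second assertion. Substituting (30) into (29) with $k_0=K-1$ gives

$$\|g_{K-1}\|^2\le C/(BK)+C\varepsilon^2/\Lambda.$$

Since $\|g_K\|\le C_0\|g_{K-1}\|$, the first assertion follows. □

By (22), longer steps become admissible as the residual decreases. This suggests doubling $T$ in stages. Choose

$$0<\vartheta<\vartheta_*:=\frac{\nu}{2(1+\nu)(3-2\sigma)-\nu(2\sigma-1)}.\tag{31}$$

In the original scaling, we obtain the following method.

**Accelerated Prediction-Correction Method (APC Method)**

Step 0. Given $N$, set $K_T=\lfloor N/(2\Lambda MT)\rfloor$ for every power of two $T$ with $2\le T\le N^\vartheta$. Set $N_0=N-\sum_TMTK_T$.

Step 1. Perform $N_0$ iterations of (1) with $\alpha=\beta=1/(2L)$.

Step 2. For these $T$ in increasing order, perform $K_T$ cycles with $\beta=b_i/L$ and $\alpha=\gamma b_i/L$, where $b_i$ is given by (8).

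The method makes exactly $N$ iterations, each starting from the result of the preceding one. It does not use $H$ or $D$.

**Theorem 5.1.** Let (7) and (31) hold. There exist $C=C(\gamma,\sigma)$ and $N_1=N_1(\gamma,\sigma,\vartheta,\nu,HD^\nu/L)$ such that, for $N\ge N_1$ and every $(F,u^0)\in\mathcal F$, the APC method satisfies

$$\|F(u^N)\|\le C\,LD\,\sqrt{\log N}\;N^{-1/2-\vartheta(\sigma-1/2)},\qquad \|u^N-u^*\|\le\sqrt2\,D.$$

**Proof.** Put $\varepsilon_T=C_*\Lambda^{1/2}T^{1/2-\sigma}N^{-1/2}$, where $C_*\ge4$ is chosen below. We show by induction that stage $T$ ends with residual at most $\varepsilon_T$, and that it increases the squared distance to $u^*$ by at most $1/\Lambda$.

Since $N_0\ge N/2$, Lemma 2.1 shows that Step 1 ends with residual at most $\varepsilon_1$ and distance at most 1. There are at most $\Lambda$ stages, so the squared distance stays at most 2 during the induction.

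At stage $T$, take $\varepsilon=\varepsilon_{T/2}$ in Lemma 5.1. Up to constants and fixed powers of $\Lambda$,

- $S^{1+\nu}E^\nu$ is at most $(T^{1/\vartheta_*}/N)^{\nu/2}$;
- $P/K_T$ is at most $T^{3-2\sigma}/N$.

Both quantities are bounded by a fixed negative power of $N$, because $\vartheta<\vartheta_*$ and $\vartheta_*(3-2\sigma)\le1/3$. Hence the hypotheses of the lemma hold for large $N$.

The product $BK_T$ has exact order $T^{2\sigma-1}N/\Lambda$. Choose $C_*$ so that the term $C/\sqrt{BK_T}$ in (26) is at most $\varepsilon_T/4$. Since $\varepsilon_{T/2}\le\sqrt2\,\varepsilon_T$, the new residual is at most $\varepsilon_T$. The squared distance grows by at most $CC_*^2P/K_T\le1/\Lambda$. This completes the induction. The last stage has $T>N^\vartheta/2$, which proves the theorem. □

**Corollary 5.1.** For every $p<p_\nu$, the parameters can be chosen so that $\|F(u^N)\|\le LD\,N^{-p}$ on $\mathcal F$ for all large $N$. With $\alpha_k=\beta_k$, some $p>1/2$ is attained for every $\nu\in(0,1]$, and every $p<10/19$ is attained for $\nu=1$.

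**Proof.** As $\sigma\to1$, the number $1/2+\vartheta_*(\sigma-1/2)$ tends to $p_\nu$. For $\gamma=1$, condition (7) permits every $\sigma\in(1/2,2/3)$. At $\sigma=2/3$ and $\nu=1$, the same number equals $10/19$. □

## 6. Limit of the Improvement

We now show that $p_\nu$ cannot be exceeded. The idea is that a faster schedule must contain long steps in order to damp slow rotations. We place a convex barrier which the predictor of one such step is the first to reach. The resulting correction starts a faster motion in a new coordinate, and the construction is repeated until the iterate is too far away to return.

**Theorem 6.1.** Let $Q\ge1$. There exist $c_*>0$ and $N_2$, depending only on $Q$, $\nu$, and $HD^\nu/L$, with the following property. If $N\ge N_2$ and the positive numbers $\alpha_i,\beta_i$, $0\le i<N$, satisfy $1/Q\le\alpha_i/\beta_i\le Q$, then there is $(F,u^0)\in\mathcal F$ for which (1) gives

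$$\|F(u^N)\|>c_*\,LD\,N^{-p_\nu}/\log_2N.$$

**Proof.** Put $\varepsilon=c_*N^{-p_\nu}/\Lambda$, with $c_*\le1$, and assume that $\|F(u^N)\|\le\varepsilon$ on all of $\mathcal F$. In this proof, $c$ and $C$ may depend on $Q,\nu,H$, but not on $c_*$.

We call $u^i$ and $\bar u^i$ the *evaluation points* of step $i$, and we assign them the *times*

$$t_i=\sum_{j<i}\alpha_j,\qquad \bar t_i=t_i+\beta_i.$$

**Part 1. Linear problems.** Identify $R^2$ with $\mathbb C$, and take $F(z)=\mathrm i\omega z$ with $|\omega|\le1$ and $z^0=1$. The correction and prediction factors are

$$1-\mathrm i\alpha_i\omega-\alpha_i\beta_i\omega^2=e^{-\mathrm i\alpha_i\omega}[1+O(\beta_i^2\omega^2)],\qquad 1-\mathrm i\beta_i\omega=e^{-\mathrm i\beta_i\omega}[1+O(\beta_i^2\omega^2)].\tag{32}$$

Let $\Gamma=\sum\beta_i^2$ and $a=c_1/\sqrt\Gamma$, where $c_1=c_1(Q)$ is small. For $|\omega|\le a$, every product of factors (32) from distinct steps has modulus in $[1/2,2]$. Taking $\omega=\min\{a,1\}$ shows that $a\le2\varepsilon$ for large $N$.

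The polynomial $z\prod_i(1-\alpha_iz+\alpha_i\beta_iz^2)$ has degree $2N+1$ and is bounded by $\varepsilon$ on the segment $[-\mathrm i,\mathrm i]$. By the Bernstein–Walsh inequality (Ref. 16), the modulus of such a polynomial at a real point $x$ is at most $\varepsilon(|x|+\sqrt{1+x^2})^{2N+1}$. At $x=-\varepsilon$, this gives

$$\sum_i\log(1+\alpha_i\varepsilon)\le3N\varepsilon.$$

Since $\varepsilon\ge a/2$ and $\alpha_ia\le1$, each term is at least $\alpha_ia/4$. Thus

$$a\le2\varepsilon,\qquad a\,t_N\le12N\varepsilon.\tag{33}$$

**Part 2. Selection of long steps.** Call step $i$ *exposed* if

$$\bar t_i-\bar t_j\ge(\beta_i+\beta_j)/(4Q)\qquad\text{for all }j<i.\tag{34}$$

If (34) fails for some $j$, then $t_i\ge t_j+\beta_j/Q$ implies

$$\beta_j\ge[1+1/(2Q)]\beta_i,\qquad t_i-t_j\le2\beta_j.$$

By repeating this observation, we assign to each $i$ an exposed step $e\le i$ such that $\beta_i\le\beta_e$ and $[t_i,t_{i+1}]\subset[t_e,t_e+C\beta_e]$. The steps assigned to $e$ therefore have $\sum\beta_i^2\le C\beta_e^2$. So the exposed steps carry a fixed fraction of $\Gamma$.

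We discard those with $\beta_i^2<c\Gamma/N$ and sort the others dyadically. This gives a number $\mu$ and $s\ge1$ exposed steps with $\beta_i\in[\mu,2\mu]$ and $s\mu^2\ge c\Gamma/\Lambda$. Also $s\mu\le Qt_N$. With $x=a\mu\le1$, (33) yields

$$sx^2\ge c/\Lambda,\qquad x\ge c/(\Lambda N\varepsilon).\tag{35}$$

We select steps $i_1<\dots<i_m$ among these as described below, and we put

$$\Theta=\max_{i_1\le j\le i_m}\bar t_j-t_{i_1}\ge\mu,\qquad G=\mu^2x^\nu/\Theta.$$

*Case (a): $s\ge\lceil4\Lambda\rceil$.* Take $m=\lceil4\Lambda\rceil$. Some $m$ consecutive steps of our family satisfy $t_{i_m}-t_{i_1}\le2mt_N/s$. Since $\beta_j\le Q\alpha_j$ and $\mu\le Qt_N/s$, we have $\Theta\le C\Lambda t_N/s$. Hence $a\Theta\le C\Lambda^2N\varepsilon x^2$. By (33) and (35),

$$G=\frac{x^{2+\nu}}{a\cdot a\Theta}\ge\frac{c}{\Lambda^{2+\nu}N^{1+\nu}\varepsilon^{2+\nu}}=c\,c_*^{-2-\nu}.$$

*Case (b): $s<\lceil4\Lambda\rceil$.* Take $m=1$. Then $x\ge c/\Lambda$ and $\Theta\le2\mu$, so that $G\ge c/(\Lambda^2\varepsilon)$.

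In both cases, $G$ exceeds any prescribed constant when $c_*$ is small and $N$ is large.

**Part 3. The first barrier.** On $\mathbb C^d$, consider the skew mapping and starting point

$$(\mathcal Az)_l=\mathrm i(al/d)z_l,\qquad z_l^0=d^{-1/2},\qquad l=1,\dots,d.$$

We call the trajectory $z^j,\bar z^j$ of (1) for this problem the *free trajectory*. With $i=i_1$, define the real linear functional

$$\varphi(z)=\frac1{8d}\operatorname{Re}\sum_{l=1}^de^{\mathrm il/d}z_l/z_l^{i}.$$

Its norm is at most $1/4$.

Let $z$ be a free evaluation point preceding $\bar z^i$. Suppose that it belongs to step $j$ and has time $t$, and put $\Delta=\bar t_i-t$. By (34), $\Delta\ge\mu/(4Q)$ and $\sum_{j\le l\le i}\beta_l^2\le C\Delta^2$. Let $\operatorname{sinc}y=(\sin y)/y$. By (32),

$$8[\varphi(\bar z^i)-\varphi(z)]=\operatorname{sinc}(1-a\beta_i)-\operatorname{sinc}(1-a\beta_i+a\Delta)+O(\min\{c_1^2,a^2\Delta^2\})+o(1),$$

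where the last term is a Riemann sum error that tends to zero as $d\to\infty$.

Since $1-a\beta_i\in[1/2,1]$, the difference of the two sinc values is at least an absolute positive constant times $\min\{1,a\Delta\}$. The $O$ term is at most $C(Q)c_1\min\{1,a\Delta\}$. We fix $c_1$ small and then take $d$ large. Since also $8\varphi(\bar z^i)=\operatorname{sinc}(1-a\beta_i)+O(c_1^2)+o(1)$, we obtain a number $\delta_1=cx\le1$ such that

$$\varphi(z)\le\varphi(\bar z^{i_1})-\delta_1\tag{36}$$

for $z=0$ and for every free evaluation point preceding $\bar z^{i_1}$.

Moreover, $\|\mathcal Az\|\le2a$ on the free trajectory. Hence the free evaluation points of steps $i_1,\dots,i_m$ satisfy

$$\varphi(z)\le\varphi(z^{i_1})+a\Theta.\tag{37}$$

**Part 4. The nonlinear problem.** Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. A *ramp* of height $g$ on $[b,b+\delta]$ is the function $t\mapsto g\chi((t-b)/\delta)$. Put

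$$f(\delta)=c_2\min\{\delta,\delta^{1+\nu}\}.$$

If $g\le f(\delta)$, then the derivative of the ramp has supremum norm and $\nu$-Hölder constant at most $Cc_2$. The constant $c_2$ is small and depends only on $H$ and $\nu$.

Set $K_0=a\Theta$, and define recursively

$$K_r=\alpha_{i_r}f(\delta_r),\qquad g_r=K_r/(8\Theta),\qquad \delta_{r+1}=g_r\mu/(4Q).$$

We have $K_1\ge c\mu x^{1+\nu}=cGK_0$. If $K_r\ge K_0$, then $\delta_{r+1}\ge cx$, and so $f(\delta_{r+1})\ge cx^\nu\delta_{r+1}$. For large $G$, induction gives

$$K_r\ge cG\,K_{r-1}\ge2K_{r-1},\qquad 1\le r\le m.\tag{38}$$

Since $K_r\ge x$ and $\Theta x^\nu\ge G$, we also have $g_r\le f(K_r/2)$.

In case (b), $aK_1\ge cx^{2+\nu}\ge c\Lambda^{-3}$. In case (a), $x\ge c/N$, so that $aK_m\ge c2^mN^{-3}\ge c$. On the other hand, (33) gives $a(1+\varepsilon t_N)\le CN^{-\nu/(2+\nu)}$. Consequently,

$$K_m/(1+\varepsilon t_N)\to\infty\qquad\text{as }N\to\infty,\tag{39}$$

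uniformly over the schedules.

The variable of our problem is $u=(z,y_1,\dots,y_m,v_1,\dots,v_{m-1})$. Write $v_0=\varphi(z)$, and define

$$F(u)=(\mathcal Az,0,0)+\nabla\Big[\sum_{r=1}^mW_r(v_{r-1}-y_r)+\sum_{r=1}^{m-1}V_r(y_r-v_r)+U(\|u\|)\Big].$$

The derivatives of the convex functions $W_r,V_r,U$ are the following ramps.

- $W_r'$ has height $f(\delta_r)$ on $[\lambda_r-\delta_r,\lambda_r]$, where $\lambda_1=\varphi(\bar z^{i_1})$ and $\lambda_{r+1}=g_r(\bar t_{i_{r+1}}-t_{i_r+1})$.
- $V_r'$ has height $g_r$ on $[0,K_r/2]$.
- $U'$ has height $2\varepsilon$ on $[K_m/4,K_m/4+1]$.

The mapping $F$ is smooth and monotone. All ramps start at nonnegative points, so $F(0)=0$. The terms $W_r$ act on disjoint groups of coordinates, and so do the terms $V_r$. The gradient of $U(\|u\|)$ has first and second derivatives bounded by $C\varepsilon$. Thus $\|F'\|$ and the Hölder constant of $F'$ are at most $C(c_2+\varepsilon)$. With $u^0=(z^0,0,0)$, small $c_2$, and large $N$, we have $(F,u^0)\in\mathcal F$.

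**Part 5. The trajectory.** We claim that, at the evaluation points of the steps $j\le i_m$:

- $W_r'=0$, except at $\bar u^{i_r}$, where $W_r'=f(\delta_r)$;
- $V_r'=0$ for $j\le i_r$, and $V_r'=g_r$ for $j>i_r$;
- $U'=0$.

Assume the claim for all points preceding an evaluation point of step $j$ with time $t$. If $j\le i_r$, then $y_r=0$ at this point, and $v_r=0$ when $r<m$. If $j>i_r$, then

$$y_r=K_r-g_r(t-t_{i_r+1})\ge\tfrac78K_r,\qquad v_r=g_r(t-t_{i_r+1})-K_{r+1}\mathbf 1_{\{j>i_{r+1}\}}\le\tfrac18K_r.\tag{40}$$

This gives the claim for $V_r'$.

Before $\bar u^{i_r}$, the argument of $W_r$ is at most $\lambda_r-\delta_r$. This follows from (36) for $r=1$, and from (34) and (40) for $r>1$. At $\bar u^{i_r}$, the argument equals $\lambda_r$. After step $i_r$, for $r>1$, it is at most $K_{r-1}/8-7K_r/8<0$.

For $r=1$, step $i_1$ displaces $z$ from the free trajectory by a vector of norm at most $K_1/4$. The subsequent linear factors at most double this norm. By (37), (38), and (40),

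$$\varphi(z)-y_1\le\varphi(z^{i_1})+K_0+\tfrac18K_1-\tfrac78K_1\le\varphi(z^{i_1})\le\lambda_1-\delta_1.$$

Finally, $\|u\|\le C(1+K_{m-1})<K_m/4$ by (38)–(39), so that $U'=0$. The claim is proved.

After step $i_m$, we therefore have $y_m=K_m$. At every point of the space, the $y_m$ component of $F$ is at most $2\varepsilon$, since $W_m'\ge0$ and $0\le U'\le2\varepsilon$. Whatever the other coordinates do afterward, the last iterate satisfies

$$y_m\ge K_m-2\varepsilon t_N\ge K_m/4+1,$$

by (39). Thus $U'(\|u^N\|)=2\varepsilon$. The other terms of $F$ are monotone and vanish at the origin. Hence

$$(u^N)^TF(u^N)\ge2\varepsilon\|u^N\|,$$

and $\|F(u^N)\|\ge2\varepsilon$. This contradiction proves the theorem. □

## 7. Conclusions

The choice of prediction and correction stepsizes can change the order of convergence on smooth monotone nonlinear equations. For predetermined positive stepsizes of bounded ratio, the supremum of the attainable exponents on the class (2) is exactly $(1+\nu)/(2+\nu)$.

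The results concern worst-case orders for large $N$. We have not optimized the constants or tested the method numerically. The upper bound relies on smoothness, which a projection generally destroys, so it does not cover constrained problems. The lower bound does not cover unbounded ratios or self-adaptive rules such as that of Ref. 2. Whether self-adaptation can raise the exponent above $(1+\nu)/(2+\nu)$ is left open.

## References

1. Korpelevich, G. M., *The Extragradient Method for Finding Saddle Points and Other Problems*, Ekonomika i Matematicheskie Metody, Vol. 12, pp. 747–756, 1976.
2. He, B. S., and Liao, L. Z., *Improvements of Some Projection Methods for Monotone Nonlinear Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 112, pp. 111–128, 2002.
3. Golowich, N., Pattathil, S., Daskalakis, C., and Ozdaglar, A., *Last Iterate Is Slower than Averaged Iterate in Smooth Convex-Concave Saddle Point Problems*, Conference on Learning Theory, 2020.
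4. Gorbunov, E., Loizou, N., and Gidel, G., *Extragradient Method: O(1/K) Last-Iterate Convergence for Monotone Variational Inequalities and Connections with Cocoercivity*, International Conference on Artificial Intelligence and Statistics, 2022.
5. Cai, Y., Oikonomou, A., and Zheng, W., *Tight Last-Iterate Convergence of the Extragradient and the Optimistic Gradient Descent-Ascent Algorithm for Constrained Monotone Variational Inequalities*, arXiv:2204.09228, 2022.
6. Yoon, T., and Ryu, E. K., *Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with O(1/k²) Rate on Squared Gradient Norm*, International Conference on Machine Learning, 2021.
7. Altschuler, J. M., and Parrilo, P. A., *Acceleration by Stepsize Hedging II: Silver Stepsize Schedule for Smooth Convex Optimization*, arXiv:2309.16530, 2023.
8. Grimmer, B., Shu, K., and Wang, A. L., *Accelerated Gradient Descent via Long Steps*, arXiv:2309.09961, 2023.
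9. Shugart, H., and Altschuler, J. M., *Negative Stepsizes Make Gradient-Descent-Ascent Converge*, arXiv:2505.01423, 2025.
10. Wu, Y., Zheng, W., Cai, Y., and Luo, H., *Accelerating Min-Max Optimization via Power-Law Stepsizes*, arXiv:2606.01764, 2026.
11. Lebedev, V. I., and Finogenov, S. A., *Ordering of the Iterative Parameters in the Cyclical Chebyshev Iterative Method*, USSR Computational Mathematics and Mathematical Physics, Vol. 11, 1971.
12. Shamir, O., and Zhang, T., *Stochastic Gradient Descent for Non-Smooth Optimization: Convergence Results and Optimal Averaging Schemes*, International Conference on Machine Learning, 2013.
13. Tsai, C. E., Fatkhullin, I., Zhang, L., and He, N., *Lower Bounds for Anytime Acceleration of Gradient Descent*, arXiv:2607.02053, 2026.
14. Ma, J., and Chen, Y., *A Lower Bound for Stepsize-Based Acceleration of Gradient Descent*, arXiv:2608.10418, 2026.
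15. Crouzeix, M., and Palencia, C., *The Numerical Range Is a (1+√2)-Spectral Set*, SIAM Journal on Matrix Analysis and Applications, Vol. 38, pp. 649–655, 2017.
16. Ransford, T., *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, England, 1995.
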